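# Sharp Rank Bounds for the Structured Inversion of Matrix $\phi$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest quasiseparable order of an approximate inverse $X$ of $\phi_\ell(A)$, for fixed $\ell\ge1$, in the worst case over Hermitian matrices $A$ of quasiseparable order $s$. Let $\|A\|_2\le M$, fix $0<\epsilon<1$ and let $M\to\infty$. The order needed for an error $\|\phi_\ell(A)^{-1}-X\|_2\le\epsilon$ is asymptotic to $s\pi^{-2}\log^2M$. The order needed for a residual $\|I-X\phi_\ell(A)\|_2\le\epsilon$, which is the quantity governing Newton's iteration, is asymptotic to $\gamma sM$ for an explicit constant $\gamma\approx0.2098$. For negative semidefinite $A$ of arbitrary norm, both orders are asymptotic to $s\log(1/\epsilon)/\log 9.289\ldots$ as $\epsilon\to0$. The lower bounds come from a converse to the usual rank estimates for matrix functions. For every real continuous function on a compact interval, arbitrary quasiseparable approximants improve the worst-case error of real rational approximants by at most a factor $2$, and this factor is attained.

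## 1. Introduction

Linear systems whose coefficient matrix is a $\phi$-function of a matrix $A$ arise when a source term is recovered from observations of an evolution equation. In these problems $A$ is often banded or, more generally, quasiseparable. It is then natural to store $\psi_\ell(A)=\phi_\ell(A)^{-1}$ in a compressed form.

Rational approximations of $\psi_1(A)$ suited to this purpose are given in [3]. Gemignani [8] treats higher indices by Newton's iteration. He proves that the iteration for $\phi_\ell(A)^{-1}$, $\ell\ge2$, converges from $X_0=\psi_{\ell-1}(A)$ for every $A$ with real spectrum, and more generally for spectra in a horizontal strip. He proposes to run it in quasiseparable arithmetic with compression, and illustrates the resulting ranks by an experiment.

We ask how far any such compression can go. Let $\Omega\subset\mathbb R$ be a closed interval, and let $\mathcal H_s(\Omega)$ be the class of Hermitian matrices, of any size, with quasiseparable order at most $s$ and spectrum in $\Omega$. Two quantities are relevant.

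1. **Small error.** We denote by $d^{\rm err}_s(\epsilon,\Omega)$ the least $d$ such that every $A\in\mathcal H_s(\Omega)$ admits a complex matrix $X$ of quasiseparable order at most $d$ with $\|\psi_\ell(A)-X\|_2\le\epsilon$.
2. **Small residual.** We define $d^{\rm res}_s(\epsilon,\Omega)$ in the same way, with the requirement $\|I-X\phi_\ell(A)\|_2\le\epsilon$. Taking adjoints shows that the residual $\phi_\ell(A)X-I$ reported in [8] leads to the same number.

For fixed $\ell\ge1$ and $0<\epsilon<1$, and uniformly in $s$, we prove that as $M\to\infty$
$$
d^{\rm err}_s(\epsilon,[-M,M])\sim \frac{s}{\pi^2}\log^2M,\qquad d^{\rm res}_s(\epsilon,[-M,M])\sim\gamma\, sM,
$$
where
$$
\gamma=\frac1\pi\max_{0\le\theta\le\pi}v(\theta)\approx0.2098,\qquad v(\theta)=\frac{\sin\theta}{2}+\frac{\cos\theta}{\pi}\operatorname{artanh}(\sin\theta),\tag{1}
$$
and $v(\pi/2)=1/2$ by continuity.

The transition at $\gamma sM$ is abrupt. For fixed $\beta>\gamma$, order $\beta sM$ allows an exponentially small residual. For fixed $\beta<\gamma$, the best residual can be exponentially close to $1$. In the latter case, Newton's iteration can also require a number of steps proportional to $M$ from every Hermitian starting point of that order. Thus the convergence theorem of [8] for real spectra has no counterpart with iterates of order $o(sM)$, although the inverse itself is highly compressible. For negative semidefinite matrices the gap disappears to leading order as $\epsilon\to0$, and we find the common asymptotic value.

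Upper bounds on the numerical ranks of $f(A)$ in terms of polynomial or rational approximation are well established; see [5, 6, 12, 14]. Our main tool is a converse with optimal constants, both for the error and for the residual, valid for every continuous $f$ on a compact interval (real in the first case, positive in the second). The closest converse known to us concerns infinite Toeplitz matrices. Their off-diagonal blocks are Hankel matrices, and the results of [2, 9] bound a rational approximation error by a tail sum of singular values. We bound it by the error at a single order, using a finite matrix.

Several ideas in the proofs come from elsewhere. Our choice of nodes follows the counting argument behind Levin's theorem that complex rational functions of type $(k,k)$ improve on real ones by at most a factor $2$ [13, 16]. Proposition 1 extends that theorem from rational functions of $A$ to matrices that need not commute with $A$. Worst-case spectra located at alternation points appear in Greenbaum's analysis of conjugate gradients [11]. The weighted least squares quotient in Section 3 is the dual function studied in [20].

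The use of signed logarithmic potentials in Section 4 comes from rational approximation with varying weights [4, 15], and the scalar threshold for the exponential is found in [4]. The rate of best approximation of $\phi_\ell$ itself on the negative axis was announced in [19] and proved in [17]. Section 5 requires weighted versions of this rate, which we derive directly from [10].

Section 2 fixes the notation and lists the classical results we use. Section 3 proves the general converse. Section 4 establishes the threshold for the residual and applies it to Newton's iteration. Section 5 deals with the error and with semidefinite matrices, and Section 6 closes with open questions. Each proposition is proved by the argument that precedes it.

## 2. Preliminaries

Fix $\ell\ge1$. Let $t[g]$ denote the Taylor polynomial of degree $\ell-1$ of $g$ at the origin, and put $x_+=\max(x,0)$. The letters $c,C$ denote positive constants that may change between occurrences and are independent of $M$, $s$ and the degree $k$. We have
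$$
\phi_\ell(z)=\frac{e^z-t[\exp](z)}{z^\ell}=\frac1{(\ell-1)!}\int_0^1e^{(1-\theta)z}\theta^{\ell-1}\,d\theta .
$$
The integral shows that $0<\phi_\ell(x)\le e^{x_+}$ for real $x$. The quotient gives $\phi_\ell(x)\sim e^x/x^\ell$ as $x\to+\infty$, and
$$
\phi_\ell(x)=-\frac{1}{(\ell-1)!\,x}\Big(1+\frac{\ell-1}{x}+O(x^{-2})\Big),\qquad x\to-\infty .
$$
Consequently, on the real line,
$$
c\,(1+|x|)^{-\ell}e^{x_+}\le\phi_\ell(x)\le e^{x_+},\tag{2}
$$
and $\psi_\ell=1/\phi_\ell$ satisfies
$$
\psi_\ell(x)=(\ell-1)!\,(\ell-1-x)_++h_\ell(x),\tag{3}
$$
where $h_\ell$ is continuous and tends to $0$ at $\pm\infty$.

The *quasiseparable order* $\operatorname{qs}(X)$ of $X\in\mathbb C^{N\times N}$ is the largest rank of the blocks $X(i+1:N,1:i)$ and $X(1:i,i+1:N)$. It is invariant under scalar shifts and inversion, and subadditive under products [7]. The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. A complex rational function $r$ of degree $k$ is a constant times a product of $k$ factors of degree one. Hence, if $r$ has no poles on the spectrum of $A$,
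$$
\operatorname{qs}(r(A))\le k\operatorname{qs}(A).\tag{4}
$$

Let $\mathcal R_k$ be the set of real rational functions of degree at most $k$ without poles in $\Omega$. For real continuous $f$, assumed positive in the second definition, set
$$
E_k(f,\Omega)=\inf_{r\in\mathcal R_k}\sup_\Omega|f-r|,\qquad L_k(f,\Omega)=\inf_{r\in\mathcal R_k,\ r>0}\ \sup_\Omega|\log(f/r)| .
$$
Clearly $L_k(f,\Omega)=L_k(1/f,\Omega)$. Multiplying $r$ by a suitable constant gives
$$
\inf_{r\in\mathcal R_k}\sup_\Omega|1-rf|=\tanh L_k(f,\Omega).\tag{5}
$$

We use Chebyshev's alternation theorem in the following form [1, §§33–34]. Let $\Omega$ be a compact interval and $w$ a positive continuous weight. Then $\max_\Omega|w(f-r)|$ has a minimizer in $\mathcal R_k$. If the minimum is positive and the minimizer has degree $n$, the weighted error attains its maximum modulus with alternating signs at $k+n+2$ points. Here all constants, including $0$, have degree $0$. By the rescaling in (5), the same conclusions hold for the error $\log(f/r)$.

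If $\Omega$ is unbounded, $E_k$ and $L_k$ are the suprema of their values on compact subintervals, and they are attained when finite. Indeed, suppose that the supremum $E$ for the first quantity is finite. Take best approximants $P_j/Q_j$ on intervals exhausting $\Omega$, normalize their joint coefficient vectors, and pass to a convergent subsequence. The limit satisfies $|fQ-P|\le E|Q|$ on $\Omega$. Thus $Q\not\equiv0$, and after cancellation $P/Q$ belongs to $\mathcal R_k$ and has error at most $E$. For $L_k$, use the inequalities $e^{-L}f|Q|\le|P|\le e^Lf|Q|$ in the same way.

We also need the theorems of Stahl [18] and of Gonchar and Rakhmanov [10], which state respectively that
$$
E_k(|x|,[-1,1])\sim8e^{-\pi\sqrt k},\qquad E_k(e^x,(-\infty,0])^{1/k}\to H=1/9.28902\ldots\tag{6}
$$

Finally, Newton's iteration for $B^{-1}$ and its residuals are given by
$$
X_{j+1}=2X_j-X_jBX_j,\qquad I-X_jB=(I-X_0B)^{2^j}.\tag{7}
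$$
We write $\rho(\cdot)$ for the spectral radius.

## 3. Lower Bounds for Quasiseparable Approximations of Matrix Functions

Let $\Omega$ be a compact interval, $f$ a real continuous function on $\Omega$, $k\ge0$ and $s\ge1$. By (4) and (5), every $A\in\mathcal H_s(\Omega)$ admits Hermitian matrices $X,Y$ of quasiseparable order at most $sk$ with
$$
\|f(A)-X\|_2\le E_k(f,\Omega),\qquad \|I-Yf(A)\|_2\le\tanh L_k(f,\Omega),\tag{8}
$$
the second for $f>0$. In this section we construct banded matrices for which little more is possible.

We first translate the rank condition into a statement about polynomials. Take nodes $x_1<\dots<x_N$ in $\Omega$, with $N\ge k+2$, and weights $\mu_j>0$. Equip the $\mathbb C^s$-valued functions on the nodes with the norm
$$
\|q\|_\mu^2=\sum_{j=1}^N\mu_j|q(x_j)|^2,
$$
where $|\cdot|$ is the Euclidean norm. The scalar orthonormal polynomials times the coordinate vectors of $\mathbb C^s$, ordered by degree, form an orthonormal basis. By the three-term recurrence, multiplication by $x$ is represented in this basis by
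$$
A=J\otimes I_s,
$$
where $J$ is real symmetric tridiagonal with eigenvalues $x_j$. Thus $A\in\mathcal H_s(\Omega)$, and $g(A)$ represents multiplication by $g$.

The first $s(k+1)$ basis vectors span the vector polynomials of degree at most $k$. If $\operatorname{qs}(X)<s(k+1)$, the block of $X$ below its leading principal submatrix of size $s(k+1)$ has a nontrivial kernel. Therefore
$$
Xq=p\quad\text{for some vector polynomials } p,q \text{ of degree at most } k,\quad q\neq0.\tag{9}
$$

**The error.** Suppose that $E=E_k(f,\Omega)>0$. Let $r=P/Q$ be the best approximant in lowest terms, let $n$ be its degree, and put $g=f-r$. Take $k+n+2$ alternation points of $g$, insert a zero of $g$ between each consecutive pair, and discard the last alternation point. This gives
$$
N=2(k+n)+2\le4k+2
$$
nodes, with $|g(x_j)|=E$ for odd $j$ and $g(x_j)=0$ for even $j$. Put $\omega_j=\prod_{i\ne j}|x_j-x_i|^{-1}$. The divided difference on all $N$ nodes annihilates polynomials of degree at most $N-2$, so
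$$
\sum_{j\ \rm even}\omega_jG(x_j)=\sum_{j\ \rm odd}\omega_jG(x_j)\qquad\text{if }\deg G\le2(k+n).\tag{10}
$$

Choose $\mu_j=\omega_jQ(x_j)^2$. This determines $A$ independently of $X$. Given $p,q$ as in (9), set $u=Qp-Pq$ and $w=Qq$, so that $Q(fq-p)=gw-u$. For $x\in\Omega$ define
$$
G=|u|^2-\tfrac14E^2|w|^2,\qquad D=|gw-u|^2-\tfrac14E^2|w|^2 .
$$
Then $G$ is a real polynomial of degree at most $2(k+n)$. At even nodes $D=G$. At odd nodes
$$
|gw-u|^2+|u|^2\ge\tfrac12|gw|^2=\tfrac12E^2|w|^2,
$$
which says that $D\ge-G$. By (10), $\sum_j\omega_jD(x_j)\ge0$. Equivalently,
$$
\|(f(A)-X)q\|_\mu=\|fq-p\|_\mu\ge\tfrac12E\,\|q\|_\mu .
$$

**The residual.** Now let $f>0$ and $L=L_k(f,\Omega)>0$, and put $h=1/f$ and $\delta=\tanh(L/2)$. Let $r=P/Q$, in lowest terms and of degree $n$, minimize $\max_\Omega|\log(h/r)|$, and set $m=h/r$. Select the nodes as before, using the error $\log m$. Then $m(x_j)=e^{\pm L}$ for odd $j$, $m(x_j)=1$ for even $j$, and (10) holds.

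Choose $\mu_j=\omega_jQ(x_j)^2/m(x_j)$. For vector polynomials $p,q$ of degree at most $k$, set $u=Qp$ and $w=Pq$, so that $Qhq=mw$. Define
$$
G=|w-u|^2-\delta^2|w|^2,\qquad D=\frac{|mw-u|^2-\delta^2m^2|w|^2}{m}.
$$
Again $\deg G\le2(k+n)$, and $D=G$ at even nodes. At odd nodes $|m-1|=\delta(m+1)$. The triangle and Cauchy–Schwarz inequalities then give
$$
\delta^2(m+1)^2|w|^2\le\big(|mw-u|+|w-u|\big)^2\le(m+1)\Big(\frac{|mw-u|^2}{m}+|w-u|^2\Big).
$$
After division by $m+1$, this is $D\ge-G$. Hence (10) yields
$$
\|hq-p\|_\mu\ge\delta\,\|hq\|_\mu .\tag{11}
$$
For the pair in (9) we have $(I-Xf(A))(hq)=hq-p$. Thus $\|I-Xf(A)\|_2\ge\delta$.

**The spectral radius.** Keep these nodes, but build $A$ from the weights $\mu'_j=\mu_jh(x_j)$. Put $B=f(A)$, take $p,q$ from (9), and let $y=h^{1/2}q$. Then
$$
\|y\|_{\mu'}=\|hq\|_\mu,\qquad \|(I-B^{1/2}XB^{1/2})y\|_{\mu'}=\|hq-p\|_\mu .
$$
By (11), $\|I-B^{1/2}XB^{1/2}\|_2\ge\delta$. If $X$ is Hermitian, this matrix is Hermitian and similar to $I-XB$, so its norm equals $\rho(I-XB)$.

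The cases $E=0$ and $L=0$ being trivial, we have proved the following converse of (8).

**Proposition 1.** *Let $f$ be real and continuous on a compact interval $\Omega$, and let $k\ge0$, $s\ge1$. For each statement below there is a real symmetric tridiagonal matrix $J$, of size at most $4k+2$ and with spectrum in $\Omega$, such that the statement holds for $A=J\otimes I_s$ and all complex $X$ with $\operatorname{qs}(X)<s(k+1)$.*

*(a) $\|f(A)-X\|_2\ge\frac12E_k(f,\Omega)$.*

*(b) If $f>0$, then $\|I-Xf(A)\|_2\ge\tanh\big(\frac12L_k(f,\Omega)\big)$.*

*(c) If $f>0$ and $X$ is Hermitian, then $\rho(I-Xf(A))\ge\tanh\big(\frac12L_k(f,\Omega)\big)$.*

Only one off-diagonal block of $X$ was used. Replacing $A$ by $\operatorname{diag}(aI,A,aI)$, with $a\in\Omega$ and identity blocks of suitable sizes, moves the corresponding split to the middle of an arbitrarily large matrix. The inequalities persist, as is seen by passing to the central principal submatrix. They therefore also bound the top-level rank of a hierarchically semiseparable representation.

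### 3.1. Optimality of the Constants and Worst-Case Orders

Let $k\ge2$ and $b(x)=i\big((x-i)/(x+i)\big)^k$. On the real line $|b|=1$, and $b$ takes the values $\pm1$ alternately at $2k$ points. Let $\Omega$ be a compact interval containing them, and let $A\in\mathcal H_s(\Omega)$.

For $f=b+\bar b$ we have $E_k(f,\Omega)=2$, because an approximant with smaller error would have $2k-1>k$ sign changes. However, $X=b(A)$ has order at most $sk$ and $\|f(A)-X\|_2=1$.

Next let $0<\delta<1$ and $f=(1-\delta^2)/|1+\delta b|^2$. Counting the sign changes of $r-1$ gives $L_k(f,\Omega)=2\operatorname{artanh}\delta$. On the other hand,
$$
|1-(1+\delta b)f|=\delta\,\frac{|\bar b+\delta|}{|1+\delta\bar b|}=\delta,
$$
so $X=I+\delta b(A)$ has residual $\delta$.

**Proposition 2.** *For every $k\ge2$ and $s\ge1$, neither factor $\frac12$ in Proposition 1(a) and (b) can be replaced by a larger constant.*

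We now return to $\phi$-functions. For a closed interval $\Omega$ put
$$
k_E(\epsilon)=\min\{k:E_k(\psi_\ell,\Omega)\le\epsilon\},\qquad k_L(\epsilon)=\min\{k:L_k(\phi_\ell,\Omega)\le\epsilon\}.
$$
Upper bounds on the worst-case orders follow from (8). For lower bounds, apply Proposition 1 with $k=k_E(2\epsilon)-1$ or $k=k_L(2\operatorname{artanh}\epsilon)-1$ whenever this number is nonnegative. If $\Omega$ is unbounded, apply it on a sufficiently large compact subinterval. For $0<\epsilon<1$ we obtain
$$
\begin{aligned}
s\,k_E(2\epsilon)&\le d_s^{\rm err}(\epsilon,\Omega)\le s\,k_E(\epsilon),\\
s\,k_L(2\operatorname{artanh}\epsilon)&\le d_s^{\rm res}(\epsilon,\Omega)\le s\,k_L(\operatorname{artanh}\epsilon).
\end{aligned}\tag{12}
$$

## 4. A Rank Threshold for the Inversion of Matrix $\phi$-Functions

In this section $\Omega_M=[-M,M]$ and $M$ is large. By (2),
$$
\log\phi_\ell(M\cos\theta)=M(\cos\theta)_++O(\log M)\tag{13}
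$$
uniformly in $\theta$. The threshold is determined by the harmonic conjugate of $(\cos\theta)_+$. Consider
$$
F(z)=\frac z2+\frac1\pi\Big(z+\frac1z\Big)\arctan z .
$$
This function is analytic in the unit disk, continuous on its closure, and real at $0$. For $\cos\theta\ne0$,
$$
\arctan e^{i\theta}=\frac\pi4\operatorname{sign}(\cos\theta)+\frac i2\operatorname{artanh}(\sin\theta).
$$
Hence $F(e^{i\theta})=(\cos\theta)_++iv(\theta)$, with $v$ as in (1). Moreover,
$$
\pi v'(\theta)=1+\frac\pi2\cos\theta-\sin\theta\operatorname{artanh}(\sin\theta).
$$
On $(0,\pi/2)$ this expression decreases from a positive value to $-\infty$. On $(\pi/2,\pi)$ it is less than $1-\cos^2\theta-\sin^2\theta=0$. Thus $v$ first increases and then decreases. Since $v(0)=v(\pi)=0$,
$$
\gamma=\frac1{2\pi}\int_0^\pi|v'(\theta)|\,d\theta.\tag{14}
$$

### 4.1. Below the Threshold

Let $0<\beta<\gamma$ and $k=\lfloor\beta M\rfloor$, and let $r$ attain $L=L_k(\phi_\ell,\Omega_M)$. Every finite zero or pole of $r(M\xi)$ lies outside $[-1,1]$, so it has the form $(a+1/a)/2$ with $0<|a|<1$. For $z=e^{i\theta}$,
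$$
\Big|\cos\theta-\frac{a+1/a}2\Big|=\frac{|1-az|\,|1-\bar az|}{2|a|}.
$$
Put $\lambda_a(z)=\log(1-az)+\log(1-\bar az)$, with principal logarithms. Padding the lists of zeros and poles with $a=0$, we can write
$$
\log r(M\cos\theta)=C_r+\Re\,\Sigma(e^{i\theta}),\qquad \Sigma=\sum_{j=1}^k(\lambda_{a_j}-\lambda_{b_j}),
$$
where $C_r$ is real and $|a_j|,|b_j|<1$.

Fix $z$ in the open upper half of the unit disk with $\Im F(z)>\pi\beta$. Such a point exists by (1) and continuity. The function $a\mapsto\Im\lambda_a(z)$ is harmonic in a neighborhood of $|a|\le1$. For $a=e^{i\alpha}$, the number
$$
e^{\lambda_a(z)}/z=z+1/z-2\cos\alpha
$$
stays in the open lower half-plane. Hence the oscillation of $\Im\lambda_a(z)$ on $|a|=1$ is at most $\pi$. By the maximum principle the same holds on $|a|\le1$, and so
$$
|\Im\Sigma(z)|\le\pi k.
$$

The function $W=MF-\Sigma-C_r$ is real at $0$. By (13), $|\Re W|\le L+O(\log M)$ on the unit circle. Schwarz's integral formula now gives
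$$
M\,\Im F(z)-\pi k\le|\Im W(z)|\le\frac{2}{1-|z|}\big(L+O(\log M)\big).
$$
The left side is at least $M(\Im F(z)-\pi\beta)$. Therefore, for large $M$,
$$
L_{\lfloor\beta M\rfloor}(\phi_\ell,\Omega_M)\ge cM\qquad(0<\beta<\gamma).\tag{15}
$$

### 4.2. Above the Threshold

We construct the matching approximant in three steps.

**Step 1: analytic exponents.** Let $U=\sum_{n\ge0}c_nT_n$ be the Chebyshev series of a function that is real on $[-1,1]$ and analytic near this interval. Set
$$
V(\theta)=\sum_{n\ge1}c_n\sin n\theta,\qquad \gamma(U)=\frac1{2\pi}\int_0^\pi|V'(\theta)|\,d\theta.
$$
We claim that for $\beta_1>\gamma(U)$ and large $M$ there is a real rational function $S_M$ of degree at most $\beta_1M$ such that
$$
|S_Me^{-MU}-1|\le e^{-cM}\tag{16}
$$
on a complex neighborhood of $[-1,1]$ that does not depend on $M$.

For $\kappa>1$ close to $1$ define
$$
\nu(\alpha)=-\frac1{2\pi}\sum_{n\ge1}nc_n\kappa^n\cos n\alpha,\qquad K_\alpha(\xi)=-4\sum_{n\ge1}\frac{\cos n\alpha}{n\kappa^n}\,T_n(\xi).
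$$
As $\kappa\downarrow1$, $\nu$ tends uniformly to $-V'/(2\pi)$. Fix $\kappa$ so that $\beta_0=\int_0^\pi|\nu|<\beta_1$. Inside the Bernstein ellipse with parameter $\kappa$, and with $a=e^{i\alpha}/\kappa$, we have
$$
e^{K_\alpha(\xi)}=(1+a^2-2a\xi)(1+\bar a^2-2\bar a\xi),\qquad U=c_0+\int_0^\pi K_\alpha\,\nu(\alpha)\,d\alpha .
$$
The first identity follows from $\log(1+a^2-2a\xi)=-2\sum_{n\ge1}a^nT_n(\xi)/n$. The second follows from the orthogonality of the cosines.

Split $[0,\pi]$ into $\lceil\sqrt M\rceil$ equal intervals $I_j$ with midpoints $\alpha_j$. Let $n_j$ be $M\int_{I_j}\nu$ rounded toward zero, and put
$$
S=\exp\Big(Mc_0+\sum_jn_jK_{\alpha_j}\Big).
$$
Each $e^{K_{\alpha_j}}$ is a real quadratic polynomial. Since $\int_0^\pi\nu=0$, the positive and negative parts of $\nu$ both have mass $\beta_0/2$. Hence $S$ is a real rational function of degree at most $\beta_0M$.

Fix $1<\kappa_2<\kappa_1<\kappa$. On the closed ellipse with parameter $\kappa_1$, the kernel $K_\alpha$ is uniformly bounded and Lipschitz in $\alpha$. Discretization and rounding therefore each change the exponent by $O(\sqrt M)$. On that ellipse $e^{MU}/S$ is analytic and
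$$
e^{-C\sqrt M}\le|e^{MU}/S|\le e^{C\sqrt M}.
$$
Its Chebyshev coefficients are real and bounded by $2e^{C\sqrt M}\kappa_1^{-n}$. Truncation at degree $\lfloor(\beta_1-\beta_0)M\rfloor$ thus has relative error at most $e^{-cM}$ on the ellipse with parameter $\kappa_2$, where $|T_n|\le\kappa_2^n$. The product of this truncation and $S$ satisfies (16).

**Step 2: the exponential.** Let $\beta>\beta_1>\gamma$. For $\eta,\tau>0$ take
$$
U(\xi)=\tfrac12\Big(\xi-2\eta+\sqrt{(\xi+2\eta)^2+\tau^2}\Big),
$$
a smoothed version of $\max(\xi,-2\eta)$. On $[-1,1]$ we have $0\le U'\le1$. As $(\eta,\tau)\to(0,0)$, $U'(\xi)$ tends to the derivative of $\xi_+$ for every $\xi\ne0$. By dominated convergence and Parseval's identity, $V'\to v'$ in $L^2(0,\pi)$. Hence $\gamma(U)\to\gamma$ by (14). Fix $\eta\in(0,1/2)$ so that $\gamma(U)<\beta_1$ for all sufficiently small $\tau$. Put
$$
\sigma=\min\{\beta-\beta_1,\eta/2\},\qquad \vartheta=\frac{1+\eta}{1+2\eta},
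$$
and fix such a $\tau$ with $\tau<\min\{\eta/2,\ \sigma\log(1/\vartheta)\}$.

If $\zeta=\xi+2\eta$ has positive real part, the principal root $w=\sqrt{\zeta^2+\tau^2}$ lies in the same closed quadrant as $\zeta$. Thus $|w-\zeta|^2\le|w-\zeta|\,|w+\zeta|=\tau^2$. It follows that $U$ is analytic in the disk $|\xi-1|<1+2\eta$ and that $|U(\xi)-\xi|\le\tau/2$ there. In this disk, $g=e^{M(\xi-U)}$ satisfies
$$
e^{-\tau M/2}\le|g|\le e^{\tau M/2}.
$$
Let $p$ be the Taylor polynomial of $g$ at $1$ of degree $\lfloor\sigma M\rfloor$. Cauchy's estimates give
$$
|p/g-1|\le Ce^{\tau M}\vartheta^{\sigma M}\quad(|\xi-1|\le1+\eta),\qquad |p|\le e^{\tau M/2}\,2^{\sigma M+1}\quad(-1\le\xi\le1).
$$
On $[-1,-\eta]$ we have $U\le U(-\eta)\le-\eta+\tau/2$, so (16) gives $|S_Mp|\le4e^{(\tau-\eta)M}2^{\sigma M}$ there. By the choice of $\sigma$ and $\tau$, this bound and the bound on $|p/g-1|$ are exponentially small.

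The real rational function $R(x)=S_M(x/M)\,p(x/M)$ has degree at most $\beta M$. For large $M$, the difference $\Delta(x)=e^x-R(x)$ therefore satisfies
$$
|\Delta(x)|\le e^{-cM}e^{x_+}\quad(x\in\Omega_M),\qquad |\Delta(x)|\le e^{-cM}\quad(x\in\mathbb C,\ |x|\le1),\tag{17}
$$
and $R$ has no poles in these sets.

**Step 3: the $\phi$-function.** Put $r=(R-t[R])/x^\ell$. Its singularity at $0$ is removable, its degree does not exceed that of $R$, and
$$
\phi_\ell-r=(\Delta-t[\Delta])/x^\ell .
$$
By (17) and Cauchy's estimates, the coefficients of $t[\Delta]$ are at most $e^{-cM}$ in modulus. Thus $|\phi_\ell-r|\le Ce^{-cM}e^{x_+}$ for real $1\le|x|\le M$. The maximum principle on the unit disk gives the same bound on $[-1,1]$. By (2), the relative error is $O(M^\ell e^{-cM})$. After decreasing $c$, we obtain for large $M$
$$
L_{\lfloor\beta M\rfloor}(\phi_\ell,\Omega_M)\le e^{-cM}\qquad(\beta>\gamma).\tag{18}
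$$

We now insert (18) into (8), and (15) into Proposition 1. For the latter, note that $\beta sM<s(\lfloor\beta M\rfloor+1)$ and $\tanh(L/2)\ge1-2e^{-L}$. This gives our main result.

**Proposition 3.** *Fix $\ell\ge1$ and $\beta>0$ with $\beta\neq\gamma$. There are $c,M_0>0$ such that the following hold for all $M\ge M_0$ and $s\ge1$.*

*(a) If $\beta>\gamma$, every $A\in\mathcal H_s(\Omega_M)$ admits a Hermitian $X$ with $\operatorname{qs}(X)\le\beta sM$ and*
$$
\|I-X\phi_\ell(A)\|_2\le e^{-cM}.
$$

*(b) If $\beta<\gamma$, there is a real symmetric $A$ of half-bandwidth $s$, with $\|A\|_2\le M$, such that every complex $X$ with $\operatorname{qs}(X)\le\beta sM$ satisfies*
$$
\|I-X\phi_\ell(A)\|_2\ge1-e^{-cM}.
$$

*(c) If $\beta<\gamma$, there is a matrix $A$ of the same kind such that $\rho(I-X\phi_\ell(A))\ge1-e^{-cM}$ for every Hermitian $X$ with $\operatorname{qs}(X)\le\beta sM$.*

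*In particular, $d_s^{\rm res}(\epsilon,\Omega_M)=(\gamma+o(1))\,sM$ as $M\to\infty$, for each fixed $0<\epsilon<1$.*

### 4.3. Consequences for Newton's Iteration

Part (b) applies however $X$ is computed. No compression strategy that keeps the order below $\beta sM$, with $\beta<\gamma$, can guarantee a residual of $1/2$ for large $M$, whatever the number of steps.

One might instead compress only the starting point. Let $\ell\ge2$, $A\in\mathcal H_s(\Omega_M)$ and $B=\phi_\ell(A)$. The integral formula and the asymptotics of Section 2 give $c/M\le\phi_\ell/\phi_{\ell-1}\le1$ on $\Omega_M$. By (7), the uncompressed starting point $\psi_{\ell-1}(A)$ of [8] reaches residual $1/2$ in $O(\log M)$ steps. By (2), the scalar starting point $e^{-M}I$ reaches it in $O(M)$ steps. For the matrix in part (c) and any Hermitian $X_0$ of order at most $\beta sM$, however,
$$
\|I-X_jB\|_2\ge\rho(I-X_0B)^{2^j}\ge1-2^je^{-cM}.
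$$
Below the threshold, a Hermitian starting point thus saves at most a constant factor over a scalar one in the worst case.

**Proposition 4.** *Fix $\ell\ge2$ and $0<\beta<\gamma$. There is $c>0$ such that, for all large $M$ and all $s\ge1$, some $A\in\mathcal H_s(\Omega_M)$ has the following property. From every Hermitian $X_0$ with $\operatorname{qs}(X_0)\le\beta sM$, the exact iteration (7) for $B=\phi_\ell(A)$ needs at least $cM$ steps to reach $\|I-X_jB\|_2\le1/2$.*

## 5. Optimal Ranks for the Approximation of Matrix $\psi$-Functions

A small error on $\Omega_M$ is much cheaper than a small residual. Fix $\epsilon>0$ and consider the splitting (3). The function $h_\ell$ is continuous and $2\pi$-periodic in the variable $2\arctan x$. Real trigonometric polynomials in this variable are real rational functions of $x$ without real poles. By Weierstrass's theorem, $h_\ell$ is therefore within $\epsilon/2$ on all of $\mathbb R$ of a rational function of some degree $k_0=k_0(\ell,\epsilon)$.

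The other term in (3) equals $\frac12(\ell-1)!\,(|y|-y)$, where $y=x-\ell+1$. For $M>\ell$, the range of $y$ contains $[-(M-\ell),M-\ell]$ and is contained in $[-(M+\ell),M+\ell]$. Adding a linear function raises the degree by at most one. With $a_k=E_k(|x|,[-1,1])$, we obtain
$$
\begin{aligned}
E_{k+k_0+1}(\psi_\ell,\Omega_M)&\le\tfrac12(\ell-1)!\,(M+\ell)\,a_k+\epsilon/2,\\
E_k(\psi_\ell,\Omega_M)&\ge\tfrac12(\ell-1)!\,(M-\ell)\,a_{k+1}-\sup_{\mathbb R}|h_\ell| .
\end{aligned}
$$
By (6), these inequalities imply $\pi\sqrt{k_E(\epsilon)}=\log M+O(1)$ for each fixed $\epsilon>0$. It remains to apply (12).

**Proposition 5.** *For fixed $\ell\ge1$ and $0<\epsilon<1$, and uniformly in $s\ge1$,*
$$
d_s^{\rm err}(\epsilon,[-M,M])=s\Big(\frac{\log^2M}{\pi^2}+O(\log M)\Big),\qquad M\to\infty .
$$

### 5.1. Negative Semidefinite Matrices

Let $\Omega=(-\infty,0]$. We show that
$$
\lim_{k\to\infty}E_k(\psi_\ell,\Omega)^{1/k}=\lim_{k\to\infty}L_k(\phi_\ell,\Omega)^{1/k}=H.\tag{19}
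$$
We pass between $e^x$ and $\phi_\ell$ with the help of rational cutoff functions of degree $o(k)$. For large $k$ put $m=\lceil3k/\log k\rceil$, so that $\ell+2\le m\le k-2$ and $k^{-m}\le e^{-3k}$. Note that $e^{-3}<H$. Define
$$
\chi(x)=\frac1{1+x^{2m}},\qquad \chi_0(x)=\chi(k^2x),\qquad \chi_\infty(x)=\chi(x/k^2).
$$
For real $x$ and $0\le j\le2m$ we have $|x|^j\chi(x)\le1$ and $1-\chi(x)\le|x|^j$. Also $|x|^je^x\le j!$ on $\Omega$. Hence, on $\Omega$,
$$
\begin{gathered}
(1+x^2)|x|^m\chi_0\le2e^{-3k},\qquad (1+x^2)(1-\chi_\infty)e^x\le2k^2e^{-3k},\\
1-\chi_0\le k^{2\ell}|x|^\ell,\qquad |x|^\ell\chi_\infty\le k^{2\ell},\qquad (1+x^2)\chi_\infty\le2k^4 .
\end{gathered}\tag{20}
$$

Let $R\in\mathcal R_k$ be a best approximant of $e^x$ on $\Omega$, and let $p$ be the Taylor polynomial of $\phi_\ell$ at $0$ of degree $m-1$. Then $|\phi_\ell-p|=|x|^m\phi_{\ell+m}\le|x|^m$ on $\Omega$. The function
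$$
r=\chi_0\,p+\frac{1-\chi_0}{x^\ell}\big(\chi_\infty R-t[\exp]\big)
$$
is rational of degree at most $k+O(m)$ and has no poles in $\Omega$. Its error is
$$
\phi_\ell-r=\chi_0(\phi_\ell-p)+\frac{1-\chi_0}{x^\ell}\big((1-\chi_\infty)e^x+\chi_\infty(e^x-R)\big).
$$
By (6) and (20), $\sup_\Omega(1+x^2)|\phi_\ell-r|\le H^{k+o(k)}$. From (2) and (3) we have $1\le\psi_\ell^2\le C(1+x^2)$ on $\Omega$. Thus $r\ge\phi_\ell/2$ for large $k$, and
$$
|\psi_\ell-1/r|\le2\psi_\ell^2\,|\phi_\ell-r|\le H^{k+o(k)}.
$$
Since $m=o(k)$ and $E_k$ is nonincreasing, $\limsup E_k(\psi_\ell,\Omega)^{1/k}\le H$. Moreover, $\psi_\ell\ge1$ implies
$$
L_k(\phi_\ell,\Omega)\le2E_k(\psi_\ell,\Omega)
$$
as soon as the right side is at most $1$.

Conversely, let $r$ attain $L=L_k(\phi_\ell,\Omega)\le1$, so that $|\phi_\ell-r|\le2L$ on $\Omega$. The rational function $\chi_\infty(x^\ell r+t[\exp])$ has degree at most $k+O(m)$. By (20), it approximates $e^x$ on $\Omega$ with error at most
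$$
2k^{2\ell}L+2k^2e^{-3k}.
$$
By (6), this error is at least $H^{k+o(k)}$. Hence $\liminf L_k(\phi_\ell,\Omega)^{1/k}\ge H$, and (19) follows. Together with (12), it determines both orders.

**Proposition 6.** *Let $\ell\ge1$ be fixed and $\Omega=(-\infty,0]$. As $\epsilon\to0$, uniformly in $s\ge1$,*
$$
d_s^{\rm err}(\epsilon,\Omega)\sim d_s^{\rm res}(\epsilon,\Omega)\sim s\,\frac{\log(1/\epsilon)}{\log(1/H)},\qquad 1/H=9.28902\ldots
$$

## 6. Conclusions and Future Work

For Hermitian matrices with spectrum in a given interval, rational approximation determines the worst-case quasiseparable order of a matrix function up to an optimal factor $2$ in the tolerance. For the inversion of $\phi$-functions this identifies the limits of the structured approach of [8]. Negative semidefinite matrices require about $1.03\,s$ units of rank per decimal digit at high accuracy. Spectra in $[-M,M]$ require order $\gamma sM$ to leading order for any fixed residual below $1$, although order $s\pi^{-2}\log^2M$ suffices, again to leading order, for a fixed error.

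These are worst-case statements in exact arithmetic, and a particular discretization may have smaller ranks. It would be useful to know which discretizations attain the threshold, and how wide the transition around $\gamma sM$ is. For non-Hermitian matrices with spectrum in the strip considered in [8], our lower bounds remain valid because the examples belong to that class. Matching upper bounds under assumptions on the numerical range are left open.
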